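# The Critical Momentum of SMMF: Sharp Limits of Sign-Preserving Momentum Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

SMMF (Square-Matricized Momentum Factorization) stores the first momentum of a layer as one sign bit per weight, together with the row and column sums of the magnitudes. We ask how large a constant momentum coefficient $\beta$ this representation can carry when gradients are exact, the loss is smooth, and the learning rate is $\eta/\sqrt t$. Uncompressed momentum converges in this setting for every $\beta<1$. For a square layer with $N$ weights, we determine the answer up to absolute constants. If the second momentum has short memory, the critical coefficient is $\Theta(N^{-1/4})$. If the gradient only has to fall to a level set by the regularization constant, it is $\Theta(N^{-1/8})$ when $\beta_{2,t}\to1$ and $\Theta(N^{-1/16})$ when $\beta_2$ is fixed. Above these thresholds, SMMF drives a convex two-sample loss to infinity. If the second momentum has long memory, as under the recommended schedules for $\beta_{2,t}$, the critical coefficient is zero. The convergence results rest on a sharp matrix inequality, which shows that dividing by the factorized second momentum partly cancels the error of factorizing the first.

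## 1 Introduction

Adam (Kingma and Ba 2014) keeps two momentum tensors, each as large as the model. Adafactor (Shazeer and Stern 2018) replaces the second by its row and column sums. SMMF (Park and Lee 2024) compresses the first as well: it reshapes the tensor into a nearly square matrix, keeps the signs, and factorizes the magnitudes. This saves most of the optimizer memory, with competitive accuracy on many tasks.

However, the analysis of SMMF gives sublinear regret only when the first momentum is phased out, and its default coefficient $\beta_{1,t}=0.9\cdot0.999^{t-1}$ is below $0.01$ after 5,000 steps. It is therefore not known how much momentum the representation can sustain. There is a specific reason to expect a limit. A decompressed entry has its own sign, but its magnitude comes mostly from other weights in its row and column. These can renew a wrong sign indefinitely, and the weight then keeps moving uphill.

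In this paper, we determine when such weights can outweigh all the others. We use exact gradients and a vanishing learning rate, so neither noise nor overshooting plays a role. Table 1 gives the results. The *critical momentum* $\beta^*$ is the limit for finding small gradients on every smooth loss. The *weak critical momentum* $\beta^{\mathrm w}$ is the limit for reaching gradients of size $O(\sqrt\epsilon)$, where $\epsilon$ is the regularization constant.

| Schedule $\beta_{2,t}$ | $\beta^*$ | $\beta^{\mathrm w}$ |
|---|---|---|
| constant $\beta_2\in[\frac12,1)$ | $\Theta(N^{-1/4})$ | $\Theta\big(N^{-1/8}+(1-\beta_2)^{1/4}N^{-1/16}\big)$ |
| $1-t^{-p}$, $0<p<\frac12$ | $\Theta(N^{-1/4})$ | $\Theta(N^{-1/8})$ |
| $1-t^{-p}$, $\frac12\le p<1$ | $0$ | $0$ |

*Table 1: Critical momentum for a square layer with $N$ weights and learning rate $\eta/\sqrt t$. All implied constants are absolute. Park and Lee recommend $p\in[0.5,0.8]$.*

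The analysis also evaluates the design of SMMF. With constant $\beta_2$, using the current gradient before compressing it improves $\beta^{\mathrm w}$ from order $N^{-1/8}$ to order $N^{-1/16}$. The square shape, which minimizes memory, also minimizes $\beta^{\mathrm w}$ up to a constant factor. In the last row of Table 1, letting $\beta_{1,t}$ decay guarantees convergence, and no positive constant does.

## 2 Related Work

**SMMF** (Park and Lee 2024) comes with a regret bound modeled on that of AdamNC (Reddi, Kale, and Kumar 2018). The bound contains $\sum_t\beta_{1,t}\sqrt{v_{t,i}}/\eta_t$, so it gives no convergence guarantee for constant $\beta_{1,t}$. For uncompressed Adam-type methods, Alacaoglu et al. (2020) showed that this decay is unnecessary. Zhang et al. (2026) describe regions of convergence and divergence for uncompressed Adam with sampled gradients.

**Other factorized optimizers** have guarantees that do not involve stored signs. Chen et al. (2019) bound the regret of factorized preconditioners. Nguyen et al. (2025) give continuous-time Lyapunov functions for Adafactor with a full first momentum, and for H-Fac, whose first-momentum state is linear in the gradients.

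**Low-bit optimizers** are analyzed by Tang, Li, and Zou (2025) under a small entrywise relative error. The compression in SMMF has no finite relative error, since it can replace a zero by a nonzero value. Xu et al. (2025) show that a quantized moving average can ignore new signals, which they call swamping. They also recommend a smaller momentum coefficient at lower precision, based on a variance bound. The sign locking studied here is a relative of swamping.

**Sign-compressed updates** can fail to converge (Karimireddy et al. 2019). Smirnova and Kravatskiy (2026) give signed variants of Muon that ascend on linear losses. They also obtain divergence by prescribing a gradient cycle and fitting a smooth loss to it, a strategy that we use in Appendix D.

These works give sufficient conditions for other representations, or failures of other algorithms. To our knowledge, none finds the momentum threshold of a factorized buffer as a function of layer size.

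## 3 SMMF with Constant Momentum

For a matrix $X$, let $r(X)$ and $c(X)$ be its row and column sums, called its *marginals*, and let $\sigma(X)$ be the sum of its entries. Define
$$\Pi(X)=\frac{r(X)\,c(X)^\top}{\sigma(X)}\quad\text{if }\sigma(X)>0,\qquad \Pi(0)=0 .$$
This map preserves marginals and is continuous on non-negative matrices. Absolute values, powers, quotients and inequalities of matrices are entrywise, as is the norm $\|\cdot\|_1$. We write $X^\pm=\max(\pm X,0)$ and let $J$ be the all-ones matrix.

> **Algorithm 1** (Park and Lee 2024, with $\beta_{1,t}=\beta$ and $\beta_{2,t}=1-\delta_t$). Set $M_0=V_0=0$. For $t\ge1$:
>
> 1. $G_t=\nabla f(W_{t-1})$
> 2. $M_t=\beta\,\mathrm{sgn}(M_{t-1})\odot\Pi(|M_{t-1}|)+(1-\beta)G_t$, where $\mathrm{sgn}(0)=1$
> 3. $V_t=(1-\delta_t)\,\Pi(V_{t-1})+\delta_tG_t^2$
> 4. $U_t=M_t/\sqrt{V_t+\epsilon}$ and $W_t=W_{t-1}-\eta_tU_t$

Throughout, the reshaped layer is $n\times m$ with $2\le n\le m$ and $N=nm$. We fix $\beta\in[0,1)$, $\epsilon>0$ and $\eta_t=\eta/\sqrt t$ with $\eta>0$, the learning rate of Park and Lee's regret analysis. Either $\delta_t$ is a constant in $(0,\frac12]$, or $\delta_t=t^{-p}$ with $0<p<1$. We set $\delta=\lim_t\delta_t$.

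The second momentum averages over about $1/\delta_t$ steps. We say that it has *short memory* if $\eta_t/\delta_t\to0$, which means that $\delta_t$ is constant or $p<\frac12$. Otherwise it has *long memory*.

Because $\Pi$ preserves marginals, the following facts hold for any gradient sequence. The statements about rows also hold for columns.

- **(F1)** $r(V_t)=(1-\delta_t)\,r(V_{t-1})+\delta_t\,r(G_t^2)$.
- **(F2)** $\big|r(|M_t|)-(1-\beta)\,r(|G_t|)\big|\le\beta\, r(|M_{t-1}|)$. With (F1), this bounds $M_t$, $V_t$ and $U_t$ in terms of $\sup_t\|G_t\|_1$ and $\epsilon$.
- **(F3)** Let $\bar G_t=\beta\bar G_{t-1}+(1-\beta)G_t$, with $\bar G_0=0$, be the uncompressed momentum. If $M_1,\dots,M_{t-1}>0$, then $M_t=\beta\,\Pi(\bar G_{t-1})+(1-\beta)G_t$, and $M_t$ has the marginals of $\bar G_t$.
- **(F4)** A row whose gradients are always zero has no effect on the other entries. Hence an example on a smaller matrix extends to a larger one by padding with zeros.

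### 3.1 Decompressed Momentum and Current Gradient

Suppose that the gradient has stayed near a matrix with magnitudes $A\ne0$. The denominator of the update is then near
$$P(A)=\sqrt{(1-\delta)\,\Pi(A^2)+\delta A^2+\epsilon}.$$
Two quantities compete:
$$E(A)=\sum_{i,j}\frac{A_{ij}^2}{P(A)_{ij}},\qquad D(A)=\sum_{i,j}\frac{A_{ij}\,\Pi(A)_{ij}}{P(A)_{ij}}.$$
The first is the descent supplied by the current gradient. The second is the ascent that the decompressed magnitudes would cause if all their signs were wrong. Put
$$\kappa=\min\{n^{1/4},\ n^{1/8}\delta^{-1/4}\},$$
with $\kappa=n^{1/4}$ when $\delta=0$.

**Theorem 3.1.** *Every nonzero $A\ge0$ satisfies*

*(a) $D(A)\le4N^{1/4}E(A)$;*

*(b) $D(A)\le13\,\kappa\,E(A)$, provided that $\|A\|_F\ge N^2\sqrt\epsilon$.*

(Proof in Appendix A.)

For square matrices, the order in (a) is attained when $\epsilon$ dominates and the denominator is flat. Part (b) says that the adaptive denominator halves this exponent, and that the term $\delta A^2$ halves it again.

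### 3.2 Sign Locking

Suppose that all stored signs stay positive while the gradient equals $X$. By (F3), the momentum tends to
$$M^X=\beta\,\Pi(X)+(1-\beta)X .$$
This state can persist even if $X$ has negative entries. The next theorem shows that it is reached from the zero state on a convex loss. Let $\psi(z)=\int_0^z\min\{1,\max\{0,y\}\}\,dy$ be the smoothed hinge.

**Theorem 3.2.** *Let $X$ have positive marginals, and suppose that*
$$\beta\,\frac{r_i(X)\,c_j(X)}{\sigma(X^+)}>(1-\beta)X^-_{ij}\quad\text{for all }i,j,\tag{1}$$
$$\big\langle X,\ M^X/P(|X|)\big\rangle<0.\tag{2}$$
*Then there are matrices $Y$ and $W_0$ such that, on the convex loss*
$$f(W)=\psi(\langle X,W\rangle)+\psi(\langle Y,W\rangle),\tag{3}$$
*Algorithm 1 has $G_t=X$ for all large $t$, and $f(W_t)\to\infty$. The loss attains its minimum $0$.* (Proof in Appendix B.)

## 4 Critical Momentum Analysis

Let $\mathcal F$ be the class of functions on $\mathbb R^{n\times m}$ that are bounded below and have a bounded, Lipschitz gradient. It contains the losses (3).

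**Definition 4.1.** A coefficient $\beta$ is *safe* if $\liminf_t\|G_t\|_F=0$ for every $f\in\mathcal F$ and every $W_0$. It is *weakly safe* if $\liminf_t\|G_t\|_F\le K\sqrt\epsilon$ for some finite $K$ independent of $f$ and $W_0$. We write $\beta^*$ and $\beta^{\mathrm w}$ for the suprema of the safe and weakly safe coefficients.

If the first momentum is left uncompressed, or if $\beta_{1,t}\to0$, then $M_t-G_t\to0$. Hence $\langle G_t,U_t\rangle\ge c\|G_t\|_F^2-o(1)$ for some $c>0$, and $\liminf_t\|G_t\|_F=0$ under all our schedules. The failures below therefore require a first momentum that is both compressed and persistent.

**Theorem 4.2.** *Suppose that the second momentum has short memory.*

*(a) Every $\beta\le N^{-1/4}/8$ is safe.*

*(b) Every $\beta\le1/(20\kappa)$ is weakly safe, with $K=N^2$.*

*(c) No $\beta\ge7/\sqrt n$ is safe.*

*(d) No $\beta\ge400/\kappa$ is weakly safe.*

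*The failures in (c) and (d) occur on convex losses of the form (3), with $f(W_t)\to\infty$. They also occur under long memory.* (Proof in Appendix C.)

Taking $n=m$ gives the first two rows of Table 1.

**Corollary 4.2.1.** *Under short memory, $\beta^{\mathrm w}=\Theta(1/\kappa)$ for every shape. Since $\kappa$ increases with the shorter side, square-matricization minimizes $\beta^{\mathrm w}$, up to an absolute factor, among the reshapings of $N$ weights with $n\ge2$.*

The theorem also measures the benefit of updating before compressing. If step 4 used $\Pi(V_t)$ in place of $V_t$, as Adafactor does, the same proofs would apply with $\delta=0$ in $P(A)$. For fixed $\beta_2$ and a square layer, $\beta^{\mathrm w}$ would then fall from $\Theta(N^{-1/16})$ to $\Theta(N^{-1/8})$.

**Theorem 4.3.** *Suppose that the second momentum has long memory. For every $\beta\in(0,1)$ and $g_0>0$, there is an $f\in\mathcal F$, depending only on a $2\times2$ block, for which Algorithm 1 started at $W_0=0$ satisfies*
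$$\inf_t\|G_t\|_F\ge g_0\qquad\text{and}\qquad f(W_t)\to\infty .$$
*In particular, $\beta^*=\beta^{\mathrm w}=0$.* (Proof in Appendix D.)

In this construction, the gradient of one row is nearly zero for $T$ averaging windows, so the row's second momentum decays exponentially. The gradient then grows while one sign is locked. Before the denominator catches up, the loss rises by an amount of order at least $\beta^2T$. The total descent in the cycle is bounded independently of $T$.

## 5 Examples

We give two explicit convex failures at the customary value $\beta=0.9$. Condition (1) is invariant under scaling $X$ by $\lambda>0$. Condition (2) holds for $\lambda X$

- for all small $\lambda$, if $\langle X,M^X\rangle<0$;
- for all large $\lambda$, if $\langle X,M^X/P_0\rangle<0$, where $P_0$ is $P(|X|)$ with $\epsilon=0$.

**Small Gradients.** Let $X$ be $16\times16$, with $X_{11}=-5$, ones in the rest of the first row and column, and zeros elsewhere. Then $r_1=c_1=10$, $\sigma(X)=25$ and $\sigma(X^+)=30$. At the corner, (1) reads $3>0.5$. The matrix $M^X$ equals $3.1$ at the corner and $0.46$ at each of the 30 ones. Hence $\langle X,M^X\rangle=-15.5+13.8<0$.

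**Large Gradients.** Let $\beta_{2,t}=1-t^{-p}$ with any $p\in(0,1)$. Take the symmetric matrix with constant blocks
$$X=\begin{pmatrix}-4&1&0\\1&0&-18\\0&-18&18000\end{pmatrix},\qquad\text{block sizes }30,\ 480,\ 1,$$
which fits in a $512\times512$ layer. Its row sums are $360$, $12$ and $9360$, with $\sigma(X)=25920$ and $\sigma(X^+)=46800$. On the negative blocks, (1) reads $2.49\ldots>0.4$ and $2.16>1.8$.

On blocks $(1,1)$, $(1,2)$ and $(3,3)$, the matrix $M^X$ equals $4.1$, $0.25$ and $4842$. The squared row norms are $960$, $354$ and at least $18000^2$. Dropping the negative contribution of the entries $-18$ gives
$$\frac{\langle X,M^X/P_0\rangle}{\|X\|_F}\le-\frac{900\cdot4\cdot4.1}{960}+\frac{28800\cdot0.25}{\sqrt{960\cdot354}}+\frac{4842}{18000}<-2.7 .$$

## 6 Limitations and Discussions

**Worst-Case Scope.** The results concern worst-case losses. They do not conflict with the experiments of Park and Lee, in which $\beta_{1,t}$ decays. We place $\epsilon$ inside the square root, as their pseudocode does; their implementation places it outside.

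**Constants.** The constants, including $K=N^2$, are not optimized. Theorem 4.2(d) determines the exponents but is non-vacuous only for very large $n$. Section 5 gives failures at ordinary sizes.

**Remaining Cases.** Our bounds on $\beta^*$ under short memory match only when $m=O(n)$. The construction in Theorem 4.3 does not produce a convex loss, and we do not know whether a positive threshold exists for convex losses under long memory.

## 7 Conclusion

We determined, up to absolute constants, how much constant momentum SMMF can carry on a square layer. With short second-momentum memory, the limit is $N^{-1/4}$, improving to $N^{-1/8}$ or $N^{-1/16}$ for gradients well above the regularization level. With long memory, no positive constant is safe. In each case, the failure comes from signs that are kept in place by the magnitudes of other weights.

## Appendix A: Proof of Theorem 3.1

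Write $r_i,c_j,\sigma,\Pi,P,E,D$ for the quantities attached to $A$. Zero rows and columns contribute nothing, and we omit them. Let $u_i$ and $v_j$ be the Euclidean norms of the rows and columns, and put
$$Z=\|A\|_F,\qquad \Gamma=\sum_jv_j,\qquad Q_{ij}=u_iv_j/Z .$$
Then $\Pi(A^2)=Q^2$, and
$$r_i\le\sqrt m\,u_i,\qquad c_j\le\sqrt n\,v_j,\qquad \sum_iu_i\le\sqrt n\,Z,\qquad Z\le\Gamma\le\sigma .\tag{4}$$
Since $\delta\le\frac12$,
$$\max\{Q/\sqrt2,\ \sqrt\delta A,\ \sqrt\epsilon\}\le P\le Q+\sqrt\delta A+\sqrt\epsilon .\tag{5}$$

Let $E_i$ and $E^j$ be the contributions of row $i$ and column $j$ to $E$. Call a row *saturated* if $r_i\le2\sqrt\delta E_i$, and a column saturated if $c_j\le2\sqrt\delta E^j$. There are none when $\delta=0$. Since $A/P\le\delta^{-1/2}$, a saturated row contributes at most $r_i/\sqrt\delta\le2E_i$ to $D$. Thus the saturated rows contribute at most $2E$ in total, and so do the saturated columns.

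By Cauchy–Schwarz and (5),
$$r_i^2\le E_i\sum_jP_{ij}\le E_i\big(u_i\Gamma/Z+\sqrt\delta\,r_i+m\sqrt\epsilon\big).$$
For an unsaturated row, $\sqrt\delta\,r_iE_i<r_i^2/2$. This argument and its column version give, for unsaturated rows and columns,
$$r_i^2\le2E_i\big(u_i\Gamma/Z+m\sqrt\epsilon\big),\qquad c_j^2\le2E^j\big(\sqrt n\,v_j+n\sqrt\epsilon\big).\tag{6}$$
By Cauchy–Schwarz again, any set $\Omega$ of entries contributes at most $\sqrt{E\,H(\Omega)}$ to $D$, where $H(\Omega)=\sum_\Omega\Pi_{ij}^2/P_{ij}$.

**Part (a).** The numbers $r_i/\sigma$ sum to one, so (4) and (5) give
$$\sum_i\frac{(r_i/\sigma)^2}{P_{ij}}\le\frac1{\sqrt\epsilon},\qquad \sum_i\frac{(r_i/\sigma)^2}{P_{ij}}\le\frac{\sqrt2\,Z}{v_j\sigma}\sum_i\frac{r_i}{\sigma}\cdot\frac{r_i}{u_i}\le\frac{\sqrt{2m}}{v_j}.$$
Let $\Omega$ consist of the unsaturated columns. In the bound (6) on $c_j^2$, pair the term $n\sqrt\epsilon$ with the first estimate and the term $\sqrt n\,v_j$ with the second. This gives
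$$H(\Omega)\le2E(\sqrt{2N}+n)\le5\sqrt N\,E.$$
Since $N\ge4$, we obtain $D\le(2+\sqrt5N^{1/4})E\le4N^{1/4}E$.

**Part (b).** Both $Q_{ij}$ and $A_{ij}$ are at most $v_j$. Hence $P_{ij}\le v_j+\sqrt\epsilon$ and $E^j\ge v_j-\sqrt\epsilon$. The hypothesis gives $m\sqrt\epsilon\le Z/8\le\Gamma/8$, so summing over $j$ yields $E\ge\frac78\Gamma$. In particular,
$$Z\le\Gamma\le\tfrac32\min\{\sigma,E\}.\tag{7}$$

Call a row *faint* if $u_i\le m\sqrt\epsilon$, and a column faint if $v_j\le n\sqrt\epsilon$. By (4), the entries of $A$ in faint rows and columns sum to at most $2N\sqrt{m\epsilon}$. By (4) and (5), $\Pi/P\le\sqrt{2N}$. Since $2m\le N$, these entries contribute at most $2N^2\sqrt\epsilon\le2Z\le3E$ to $D$.

Let $\mathcal I$ and $\mathcal J$ be the rows and columns that are neither saturated nor faint. From (6) and (4),
$$\sum_{i\in\mathcal I}\frac{r_i^2}{u_i}\le\frac{4E\Gamma}{Z},\qquad \sum_{j\in\mathcal J}\frac{c_j^2}{v_j}\le\min\{4\sqrt n\,E,\ \sqrt n\,\sigma\}.$$
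Put $\theta=\min\{1,E/\sigma\}$. Using (5) and (7),
$$H(\mathcal I\times\mathcal J)\le\frac{\sqrt2\,Z}{\sigma^2}\sum_{i\in\mathcal I}\frac{r_i^2}{u_i}\sum_{j\in\mathcal J}\frac{c_j^2}{v_j}\le24\sqrt{2n}\,\theta^2E\le36\sqrt n\,\theta^2E.$$
Adding the saturated, faint and remaining contributions gives
$$D/E\le7+6n^{1/4}\theta.\tag{8}$$
In particular, $D/E\le13n^{1/4}$.

If $\delta>0$, we also have $D\le\sigma/\sqrt\delta$, and so $D/E\le1/(\theta\sqrt\delta)$. Use this bound when $\theta>n^{-1/8}\delta^{-1/4}$, and (8) otherwise. In both cases $D/E\le13n^{1/8}\delta^{-1/4}$. ∎

## Appendix B: Proof of Theorem 3.2

Let $Y=X^-+\mu J$ with $\mu>0$, so that $Y>0$ and $X+Y=X^++\mu J>0$. By (1), we can choose $\mu$ small and $t_0$ large so that
$$\beta(1-\beta^{t_0})\frac{r_i(X)c_j(X)}{\sigma(X+Y)}>(1-\beta)X^-_{ij}\quad\text{for all }i,j.\tag{9}$$
Condition (1) also gives $M^X>0$, so (2) forces $X$ to have a negative entry. Since $X$ has positive entries as well, $X$ and $Y$ are linearly independent. The loss (3) is non-negative and vanishes at $W=0$.

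First run the algorithm on $f_0(W)=\langle X,W\rangle+\psi(\langle Y,W\rangle)$. Its gradients are $G_t=X+\theta_tY$ with $\theta_t\in[0,1]$, and its updates depend on $W_0$ only through $\langle Y,W_0\rangle$. The updates are uniformly bounded by (F2). We can therefore fix $\langle Y,W_0\rangle$ so large that $\theta_t=1$ for $t\le t_0$.

We claim that $M_t>0$ for all $t\ge1$. For $t\le t_0$, this holds because the gradients are positive. For $t>t_0$, we have $\bar G_{t-1}=(1-\beta^{t-1})(X+\bar\theta Y)$ for some $\bar\theta\in[0,1]$. Hence
$$\Pi(\bar G_{t-1})_{ij}\ge(1-\beta^{t_0})\frac{r_i(X)c_j(X)}{\sigma(X+Y)}.$$
Since $G_t\ge-X^-$, the claim follows by induction from (F3) and (9).

Now $\sigma(M_t)\ge(1-\beta)\sigma(X)$ and $V_t$ is bounded, so $\langle Y,U_t\rangle$ is bounded below by a positive constant. Since $\sum_t\eta_t=\infty$, we get $\langle Y,W_t\rangle\to-\infty$. Thus $G_t=X$ for all large $t$. By (F1) and (F3), $U_t\to M^X/P(|X|)$, and (2) gives $\langle X,W_t-W_0\rangle\to+\infty$.

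This last sequence is bounded below and does not depend on $\langle X,W_0\rangle$. By linear independence, we can choose $\langle X,W_0\rangle$ so that $\langle X,W_t\rangle\ge1$ for all $t$. Then $\nabla f=\nabla f_0$ at every iterate, so the runs on $f$ and $f_0$ coincide. ∎

## Appendix C: Proof of Theorem 4.2

We use the following elementary averaging fact. If $\alpha_t\in(0,1]$, $\sum_t\alpha_t=\infty$ and $|y_t|\le(1-\alpha_t)|y_{t-1}|+o(\alpha_t)$, then $y_t\to0$.

**Parts (a) and (b).** Suppose for a contradiction that $\|G_t\|_F\ge g_0$ for all large $t$, where $g_0>0$ in (a) and $g_0=N^2\sqrt\epsilon$ in (b). Put $A_t=|G_t|$. The updates are bounded and the gradient is Lipschitz, so $\|G_t-G_{t-1}\|_F=O(\eta_t)=o(\delta_t)$.

By (F1) and the averaging fact, the marginals of $V_t-A_t^2$ tend to zero. On non-negative matrices, $\Pi$ is a function of the marginals that is uniformly continuous on bounded sets. Therefore
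$$\sqrt{V_t+\epsilon}=P(A_t)+o(1).\tag{10}$$

Next apply the averaging fact, with $\alpha_t=1-\beta$, to the positive part of $r_i(|M_t|)-r_i(A_t)$. By (F2), this gives $r(|M_t|)\le r(A_t)+o(1)$, and likewise for columns. The other side of (F2) then gives $\sigma(|M_t|)\ge(1-2\beta)\sigma(A_t)-o(1)$. Since $\beta<\frac12$ and $\sigma(A_t)\ge g_0$,
$$\Pi(|M_{t-1}|)\le\frac{\Pi(A_t)}{1-2\beta}+o(1).\tag{11}$$

Whatever the stored signs are, (10) and (11) imply
$$\langle G_t,U_t\rangle\ge(1-\beta)E(A_t)-\frac{\beta}{1-2\beta}D(A_t)-o(1).$$
By Theorem 3.1, in (a) we have $\beta\le\frac18$ and $\beta D\le\frac12E$. In (b) we have $\beta\le\frac1{20}$ and $\beta D\le\frac{13}{20}E$. In both cases the right side is at least $\frac16E(A_t)-o(1)$.

Every entry of $P(A)$ is at most $\sqrt{\|A\|_F^2+\epsilon}$, so $E(A_t)\ge g_0^2/\sqrt{g_0^2+\epsilon}$. Smoothness gives
$$f(W_t)\le f(W_{t-1})-\eta_t\langle G_t,U_t\rangle+O(\eta_t^2).$$
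Hence $f(W_t)\to-\infty$, which contradicts $f\in\mathcal F$.

**Part (c).** Let $q=n-1$ and $a=\sqrt q$. Since $7/\sqrt n\le\beta<1$, we have $n\ge50$ and $\beta a>6$. Let $X$ be $n\times n$, with $X_{11}=-a$, ones in the rest of the first row and column, and zeros elsewhere. Its marginals are positive, and
$$\beta\frac{r_1c_1}{\sigma(X^+)}-(1-\beta)a=\beta\frac{(q-a)^2}{2q}-(1-\beta)a\ge\frac{\beta q}2-a>2a.$$
Thus (1) holds and $M^X_{11}>2a$. At the $2q$ ones, $\Pi(X)=(q-a)/(2q-a)\le1$, so $M^X\le1$. Hence $\langle X,M^X\rangle<2q-2a^2=0$. Apply Theorem 3.2 to $\lambda X$ with $\lambda$ small, and use (F4).

**Part (d).** Since $400/\kappa\le\beta<1$, we have $n>400^4$. Put
$$k=\lfloor\sqrt n\rfloor-1,\qquad h=\min\{k^{1/2},\ k^{1/4}\delta^{-1/4}\},\qquad a=k/h,\qquad b=h\sqrt k .$$
Then $k^2+k+1\le n$ and $h\ge0.99\kappa$, so $\beta h\ge396$. Moreover,
$$\sqrt k\le a\le b\le k,\qquad a\le k/2,\qquad ab=k^{3/2},\qquad\sqrt\delta\le a/b .$$
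Take the symmetric matrix with constant blocks
$$X=\begin{pmatrix}-a&1&0\\1&0&b\\0&b&0\end{pmatrix},\qquad\text{block sizes }k,\ k^2,\ 1.$$
The ones keep the signs of the negative block locked. The entries $b$ enlarge the denominators of the ones relative to those of the negative block.

*Momentum.* The three row sums are $k^2-ka\in[k^2/2,k^2]$, $k+b$ and $k^2b$. Also $\sigma(X^+)=2k^2(k+b)\le4k^3$. On the negative block,
$$\beta\,r_ic_j/\sigma(X^+)\ge\beta k/16=a\beta h/16\ge24a .$$
So (1) holds, and $M^X\ge23a$ on that block. Since $\sigma(X)\ge k^2(k+b)$, each column $j$ of the second block satisfies $\Pi(X)_{ij}\le r_i/k^2$. By symmetry, $M^X\le X$ at every positive entry of $X$.

*Denominator.* Let $u_1,u_2,u_3$ be the Euclidean row norms in the three blocks, and let $Z=\|X\|_F$. Then
$$ka^2\le u_1^2\le2ka^2,\qquad u_2\ge b,\qquad u_3=kb,\qquad 2k^2b^2\le Z^2\le5k^2b^2 .$$
Let $P_0$ be $P(|X|)$ with $\epsilon=0$. On the negative block, $P_0^2\le u_1^4/Z^2+\delta a^2\le3a^4/b^2$. At the ones, $P_0\ge u_1u_2/(\sqrt2Z)\ge a/\sqrt{10k}$. At the entries $b$, $P_0\ge u_2u_3/(\sqrt2Z)\ge b/\sqrt{10}$.

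There are $k^2$, $2k^3$ and $2k^2$ entries of these three kinds. Therefore
$$\langle X,M^X/P_0\rangle\le-\frac{23}{\sqrt3}k^2b+\frac{2k^3\sqrt{10k}}a+2\sqrt{10}\,k^2b=\Big(4\sqrt{10}-\frac{23}{\sqrt3}\Big)k^2b<0 .$$
Theorem 3.2 and (F4) now apply to $\lambda X$ for every large $\lambda$. The limiting gradient norm $\lambda Z$ is arbitrarily large, so $\beta$ is not weakly safe. Neither (c) nor (d) used short memory. ∎

## Appendix D: Proof of Theorem 4.3

By (F4), we may take $n=m=2$. We first prescribe a gradient sequence along which the updates ascend, and then fit a function to it.

Let $T>7$, $\mu=e^{-T}$, $a=\beta/4$, and
$$B=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad X=\begin{pmatrix}-a&1\\1&0\end{pmatrix}.$$
Let $g(s)$ be the $T$-periodic, piecewise linear path through the following values.

| $s$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $T$ |
|---|---|---|---|---|---|---|---|---|
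| $g(s)$ | $\mu B$ | $B$ | $\mu X^+$ | $\mu X$ | $X$ | $X^+$ | $\mu B$ | $\mu B$ |

Along the path,
$$g=\begin{pmatrix}-z&x\\x&y\end{pmatrix},\qquad x,y\in[0,1],\quad 0\le z\le ax,\quad\sigma(g)\ge\mu .$$
Within a period, $z>0$ only on $(2,5)$. On this interval $y=0$ and $x\ge\mu$.

Define $h=\beta\,\Pi(g)+(1-\beta)g$. On $[2,5]$,
$$h_{11}=\beta\frac{(x-z)^2}{2x-z}-(1-\beta)z\ge\frac{9\beta x}{32}-\frac{\beta x}4=\frac{\beta x}{32}.\tag{12}$$
Thus $h\ge0$ along the whole path. Let $g_i$ be row $i$ of $g$, and let $R_i>0$ be the periodic solution of $R_i'=\|g_i\|_2^2-R_i$. Put $q_{ij}=\sqrt{R_iR_j/(R_1+R_2)}$.

By Lemma D.1 below, we can fix $T$ so that $\int_0^T\langle g,h/q\rangle\,ds<0$. Since $q$ is bounded away from zero, we can then fix $\lambda\ge2g_0/\mu$ so large that
$$\varphi=\Big\langle\lambda g,\ \lambda h\big/\sqrt{\lambda^2q^2+\epsilon}\Big\rangle$$
also has negative mean over a period.

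**Gradient sequence.** For a large $t_0$, set $G_t=\lambda J$ when $t\le t_0$. For $t>t_0$, set $G_t=\lambda g(s_t)$, where $s_t=\sum_{k=t_0+1}^t\delta_k$. Then $\|G_t\|_F\ge\sigma(G_t)/2\ge g_0$. Feed this sequence to steps 2–4 of Algorithm 1.

**Signs stay positive.** Let $d_t=\|\bar G_{t-1}-G_t\|_F$. We have $d_t\le\beta d_{t-1}+\|G_t-G_{t-1}\|_F$, and $g$ is Lipschitz. Hence $d_t\to0$, and
$$d_t\le C(\beta^{\,t-t_0-1}+\delta_{t_0})\quad\text{for }t>t_0,$$
with $C$ independent of $t_0$.

Clearly $M_1>0$. Assume that $M_1,\dots,M_{t-1}>0$. Every entry with a non-negative gradient is then positive in $M_t$. The only other case is the corner, when $s_t\bmod T\in(2,5)$. At such times $t-t_0\ge2/\delta_{t_0}$, so $d_t$ is uniformly small if $t_0$ is large. By (F3), $M_t$ is then uniformly close to $\lambda h(s_t)$, whose corner is at least $\lambda\mu\beta/32$ by (12).

For large $t_0$, we conclude that $M_t>0$ for all $t$ and that $M_t=\lambda h(s_t)+o(1)$.

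**Updates ascend.** Since $R_i'$ is Lipschitz,
$$R_i(s_t)=(1-\delta_t)R_i(s_{t-1})+\delta_t\|g_i(s_t)\|_2^2+O(\delta_t^2).$$
By (F1), symmetry and the averaging fact of Appendix C, both marginals of $V_t$ equal $\lambda^2R(s_t)+o(1)$. Since $\delta_t\to0$, it follows that $V_t=\lambda^2q(s_t)^2+o(1)$. Hence $\langle G_t,U_t\rangle=\varphi(s_t)+o(1)$.

A period beginning at step $t$ lasts $O(t^p)=o(t)$ steps, and its increments $\delta_k$ agree up to a factor $1+o(1)$. The Cesàro means of $\langle G_t,U_t\rangle$ therefore converge to the negative mean of $\varphi$. Summation by parts gives $\sum_t\eta_t\langle G_t,U_t\rangle=-\infty$.

**Realization.** We have $\sigma(M_t)\ge(1-\beta)\lambda\mu$, and $V_t$ is bounded. So $\|U_t\|_1$ is bounded away from zero. Since $p\ge\frac12$, we also have $\|G_{t+1}-G_t\|_F=O(\delta_t)=O(\eta_t)$. Lemma D.2 below supplies $f\in\mathcal F$ with $\nabla f(W_{t-1})=G_t$ and $f(W_t)\to\infty$. By induction, Algorithm 1 on $f$ produces exactly this sequence. ∎

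**Lemma D.1.** *There is an absolute constant $c>0$ such that*
$$\int_0^T\langle g,h/q\rangle\,ds\le100-c\beta^2(T-7).$$

*Proof.* Since $\|g_1\|_2^2\le2\|g_2\|_2^2$, we have $R_1\le2R_2$. Hence
$$q_{12}\ge\sqrt{R_1/3},\qquad q_{22}\ge\sqrt{R_2/3},\qquad q_{11}\le R_1/\sqrt{R_2}.$$
The matrix $h$ is non-negative and has the marginals of $g$, so $h_{12}=h_{21}\le x$ and $h_{22}\le x+y$. The three entries other than the corner therefore contribute at most
$$\int_0^T\Big(\frac{2\sqrt3\,x^2}{\sqrt{R_1}}+\frac{\sqrt3\,y(x+y)}{\sqrt{R_2}}\Big)ds\le2\sqrt3\sum_{i=1}^2\int_0^T\frac{R_i'+R_i}{\sqrt{R_i}}\,ds=2\sqrt3\sum_{i=1}^2\int_0^T\sqrt{R_i}\,ds,$$
where the equality uses periodicity. We have $R_i\le2$ everywhere and $R_i(s)\le2e^{6-s}+\mu^2$ on $[6,T]$. Each of the last integrals is thus at most $8\sqrt2+\mu T<13$, and the total is less than $100$.

The corner contributes the integral of $-zh_{11}/q_{11}$, which is never positive. Since $y(s)\ge s$ on $[0,1]$, we have $R_2\ge e^{-4}/3$ on $[3,4]$. On that interval $z=\beta x/4$ and $x^2\ge\|g_1\|_2^2/2$, so (12) gives
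$$\frac{zh_{11}}{q_{11}}\ge c\beta^2\frac{\|g_1\|_2^2}{R_1}\ge c\beta^2\frac{R_1'}{R_1}.$$
The corner's contribution is therefore at most $-c\beta^2\log\big(R_1(4)/R_1(3)\big)$.

Since $x(s)\ge s-3$ on $[3,4]$, we have $R_1(4)\ge e^{-1}/3$. Since $\|g_1\|_2^2\le2\mu^2$ on $[6-T,3]$, we have $R_1(3)\le2e^{3-T}+2\mu^2\le4e^{3-T}$. The logarithm is at least $T-4-\log12\ge T-7$. ∎

**Lemma D.2.** *Let $G_t$ be bounded, $U_t>0$, and $W_t=-\sum_{k\le t}\eta_kU_k$. Suppose that $\|G_{t+1}-G_t\|_F\le C\eta_t\|U_t\|_1$ for all $t$, and that $F_t=-\sum_{k\le t}\eta_k\langle G_k,U_k\rangle\to\infty$. Then some $f\in\mathcal F$ satisfies $f(W_t)=F_t$ and $\nabla f(W_t)=G_{t+1}$ for all $t\ge0$.*

*Proof.* We use Whitney's extension theorem in the following form (Stein 1970, Chapter VI, Theorem 4). Let $S\subset\mathbb R^d$ be closed. Let $\alpha:S\to\mathbb R$ and $\xi:S\to\mathbb R^d$ be bounded, and suppose that for some $C'$ and all $w,w'\in S$,
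$$\|\xi(w')-\xi(w)\|\le C'\|w'-w\|,\qquad|\alpha(w')-\alpha(w)-\langle\xi(w),w'-w\rangle|\le C'\|w'-w\|^2.\tag{13}$$
Then some bounded function on $\mathbb R^d$ with bounded, Lipschitz gradient has values $\alpha$ and gradient $\xi$ on $S$.

Put $\ell_t=-\sigma(W_t)$. Since every update is positive, $\|W_t-W_k\|_1=|\ell_t-\ell_k|$. Summing the hypothesis gives
$$\|G_{t+1}-G_{k+1}\|_F\le C|\ell_t-\ell_k|.$$
Since $F_j-F_{j-1}=\langle G_j,W_j-W_{j-1}\rangle$, summing once more gives
$$|F_t-F_k-\langle G_{k+1},W_t-W_k\rangle|\le C|\ell_t-\ell_k|^2.$$
So the data $(F_t,G_{t+1})$ satisfy (13) on $S=\{W_t\}$. Also $|F_t-F_k|=O(|\ell_t-\ell_k|)$. Hence $\ell_t\to\infty$, and $S$ is closed.

It remains to remove the unbounded part of $F_t$. Let $\Phi$ be the piecewise linear function with $\Phi(\ell_t)=F_t$ and $\Phi=0$ on $(-\infty,0]$. It is Lipschitz and bounded below. Thus
$$f_1(W)=\int_0^1\Phi\big(z-\sigma(W)\big)\,dz$$
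belongs to $\mathcal F$, and $F_t-f_1(W_t)$ is bounded. The data $\big(F_t-f_1(W_t),\ G_{t+1}-\nabla f_1(W_t)\big)$ are bounded and satisfy (13). Let $f_2$ be their Whitney extension, and take $f=f_1+f_2$. ∎
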